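# Subgraph Federated Learning with Unknown Overlap: The Minimax Cost of Collaboration up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In subgraph federated learning (FL), several clients may hold the same node without knowing it. We determine what this costs, up to logarithmic factors. Suppose that $N$ clients hold at most $m$ nodes each and that every node belongs to at most $g$ clients. Distinct nodes carry i.i.d. data in $[-1,1]^d$ and have identifiers in a large universe. The clients estimate the mean by uploading $b$ bits in total, with unrestricted interaction and a free downlink. For $Nd\log(Nm)\lesssim b\le Nm$ and large $Nm$, we prove that the minimax effective sample size is $Nm/g+b$, up to factors polylogarithmic in $N$. This holds even when redundant copies make up an arbitrarily small fixed fraction of the records. Disjoint clients attain the centralized rate with $O(d\log m)$ bits each. Under worst-case overlap with large $g$, they need $\Omega(m)$ bits each on average. A two-round screening protocol attains the near-optimal rate. The converse passes information up a hidden tree of overlaps, using a different two-party cut at every level. It also gives a lower bound for personalized node classification and a near-optimal memory bound for estimating a binary mean from a stream with duplicates.

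## 1 Introduction

Subgraph FL aims to approach the accuracy of training on a global graph while each client keeps its own part of that graph [2, 17]. The statistical case for it is *linear speedup*: $N$ clients with $m$ nodes each should be worth $Nm$ samples. For example, the generalization bound of Liang et al. [14] for FedSheafHN divides the dimension of the shared parameters by $N$. Their server infers the relationships among clients from short graph-level embeddings and exploits them through a sheaf on a collaboration graph.

That bound rests on a theorem for independently sampled clients [4]. The benchmarks of [2, 14], however, also include an *overlapping* scenario, in which clients share nodes. A shared node is counted once for every client that holds it, so its noise is amplified. A client cannot tell from its own subgraph which nodes are affected. This raises two questions:

- **Q1. Can short client messages recover linear speedup when the overlap is unknown?**
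- **Q2. What is the best accuracy for a given communication budget?**

We answer Q1 negatively in the worst case, even when all clients have the same distribution and 99% of their records are distinct. We answer Q2 up to logarithmic factors for mean estimation. Plain averaging is worth $Nm/g$ samples when a node can have $g$ copies, and **each further effective sample costs about one bit**. For $g=N$, averaging is worth no more than a client's own data, up to a constant.

The converse is a multiparty phenomenon. If the clients are merged into two coalitions, each coalition can delete its internal duplicates. Every node then has at most two copies, and averaging attains the centralized rate. Merging clients into two parties therefore removes the difficulty. Our proof combines logarithmically many different partitions of the clients, one for each scale of overlap.

Our contributions, all for i.i.d. node data and overlap fixed independently of the data, are as follows.

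- We characterize the minimax effective sample size for bounded mean estimation as $Nm/g+b$, up to polylogarithmic factors in $N$, for $Nd\log(Nm)\lesssim b\le Nm$ (Theorem 1). The converse holds even if all pairwise overlap sizes are known up to sampling error.
- We construct an overlap distribution that limits the Fisher information of every interactive protocol, in every smooth model with bounded score (Theorem 2).
- We deduce a lower bound on the average excess error of personalized node classifiers (Theorem 3).
- We show that $p$ passes with $B$ bits of memory over $n$ binary records, at least half of them distinct, are worth $\sqrt{npB}$ samples up to logarithmic factors, for $B\gtrsim\log n$ and $pB\le n$ (Theorem 4).

*Notations.* We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma,n_\gamma$ depend only on $\gamma$. Their values may change between occurrences.

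## 2 Related work

### 2.1 Federated Learning

**Subgraph FL.** FedSage+ [17] generates missing neighbors, FED-PUB [2] aggregates similar clients, and FedSheafHN [14] combines sheaf diffusion with a hypernetwork. These works do not give lower bounds for overlapping clients. Overlap also arises elsewhere. Jang et al. [12] observe in simulations that patients shared between hospitals reduce the coverage of federated confidence intervals. Wang et al. [15] study systems for cross-client deduplication.

**Distributed estimation.** Minimax lower bounds under communication constraints are well developed for clients with independent samples [3, 5, 8]. We follow Barnes, Han and Özgür [3] in bounding the Fisher information of a transcript. With independent clients, a bounded scalar mean needs only logarithmically many bits per client. The obstruction proved here already occurs for a scalar.

### 2.2 Communication Complexity

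Duplicates are known to make distributed counting and graph problems expensive [7, 16]. Those results concern computing a prescribed function of the input. A statistical estimator need not compute any such function, and it can exploit the independence of the data and the overlap. Epasto, Lyu and Manurangsi [9] study a related game of avoiding frequent elements, in order to bound the memory of private algorithms.

The closest technical work is that of Hadar, Liu, Polyanskiy and Shayevitz [11]. They prove that $b$ bits let two parties estimate a correlation only to squared error $\Theta(1/b)$, which also gives the Gap-Hamming lower bound of [6]. Our Lemma 1 is a vector-weighted, infinitesimal version of their main inequality, and we include a direct proof. They also use shared randomness to embed nearly independent variables in a correlated pair.

Our new ingredients are the overlap construction and the level-by-level reduction in Lemma 2. To our knowledge, the resulting tradeoff for many overlapping clients has not been established before.

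## 3 Methodology

### 3.1 The Overlap Model

Fix $N\ge2$ and $m\ge4$, and put $n=Nm$. Node identifiers lie in $[U]$, where $U\ge n^4$. Node $x$ carries a datum $z_x$, such as its features and label. These data are i.i.d. from an unknown distribution $P$.

Client $i$ holds a set $S_i\subseteq[U]$ and observes the *records* $\{(x,z_x):x\in S_i\}$. The pattern $(S_i)_{i\in[N]}$ is unknown and is fixed independently of the data. Edges play no role, so our lower bounds hold already for edgeless graphs.

Let $c_x=|\{i:x\in S_i\}|$ be the multiplicity of $x$. For $\gamma\in(0,1/2]$ and $2\le g\le N$, a pattern is *admissible* if

$$
|S_i|\le m\ \text{ for all }i,\qquad c_x\le g\ \text{ for all }x,\qquad \Big|\bigcup_iS_i\Big|\ge(1-\gamma)n. \tag{1}
$$

A centralized learner thus always has at least $(1-\gamma)n$ independent samples.

**Protocols.** All parties share a random seed. At each step, the seed and the previous bits determine whether the protocol stops or which client speaks next. That client writes one bit, which may also depend on its records. A *$b$-bit protocol* always stops after at most $b$ bits.

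The transcript $\Pi$ consists of the seed and these bits, and everyone sees it. This model permits arbitrary server computation and unlimited downlink. Private random coins can be included in the seed. We extend the clients' rules arbitrarily to inputs that do not come from an admissible pattern.

**Risk.** In mean estimation, $P$ is supported on $[-1,1]^d$ and has mean $\theta$. Client $i$ computes a personalized estimate $\hat\theta_i$ from $\Pi$ and its own records. We define the *minimax effective sample size* $n_{\rm eff}$ by

$$
\frac{d}{n_{\rm eff}}=\inf\ \sup_{P,\,(S_i)}\ \frac1N\sum_{i=1}^N\mathbb E\|\hat\theta_i-\theta\|^2. \tag{2}
$$

The infimum is over $b$-bit protocols and estimators. The supremum is over distributions and admissible patterns.

### 3.2 Screened Averaging

Our protocol uses the standard observation that random sampling finds frequent items. Choose an integer $1\le k\le m/4$, and let the seed specify a uniformly random function $h:[U]\to[2Nk]$.

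1. **Screening.** Each client pads its list with blanks to length $m$ and samples $k$ positions without replacement. It uploads the set of hash values of the sampled nodes.
2. **Averaging.** Each client discards every node whose hash value was uploaded by any client. It uploads the number of remaining nodes and the sum of their data. Each coordinate of the sum is randomly rounded to an adjacent integer without bias.

The estimate is the total sum divided by the total count, clipped to $[-1,1]^d$. It is zero if the count is zero. Screening tends to remove nodes of multiplicity above $m/k$ while keeping a constant fraction of the distinct nodes. Its cost does not depend on $d$ or $U$.

### 3.3 Hierarchical Overlap

The converse uses a random pattern, which is a version of the infinite-alleles model of population genetics [13]. Fix an integer $L\ge1$ with $2^L\le N$. Take $\lceil N/2^L\rceil$ complete binary trees of height $L$. Their first $N$ leaves are the clients, and any other leaves are silent. Set

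$$
\varepsilon_0=1-\frac\gamma2,\qquad \varepsilon_1=\dots=\varepsilon_{L-1}=\frac1{2L},\qquad \varepsilon_L=1. \tag{3}
$$

Let $Q=\mathrm{Unif}([U])\otimes P$. Run the following process from the roots downward, independently in each of $m$ *slots*. A vertex at height $\ell$ *refreshes* with probability $\varepsilon_\ell$, in which case it draws a new record from $Q$. Otherwise it copies its parent's record. Each client receives the records at its leaf.

We call this the *tree ensemble*. Its patterns are admissible with high probability when $2^L\le g$ and $n$ is large.

Most records are created at the leaves, so the leaves carry most of the information about $P$. We show that a short transcript can hardly distinguish a perturbation of the records created at one height from a corresponding perturbation one level higher. Repeating this step moves the perturbation to the roots, where there are only $O(n/2^L)$ records.

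### 3.4 Theoretical Basis

For a budget $b$, define

$$
b_0=2N(d+1)\lceil\log(6n)\rceil,\qquad
L=\Big\lfloor\log\min\Big\{g,\,2+\frac nb\Big\}\Big\rfloor,\qquad
M=\frac ng+bL^6. \tag{4}
$$

**Estimation Guarantees.** Our main result is proved in Appendix B.

**Theorem 1.** *In the model of Section 3.1, if $n\ge n_\gamma$ and $b_0\le b\le n$, then*

$$
c\Big(\frac ng+\frac b{\log N}\Big)\ \le\ n_{\rm eff}\ \le\ C_\gamma\Big(\frac ng+bL^6\Big).
$$

*Screened averaging attains the left inequality. The right inequality remains true under all of the following additional promises: the data lie in $\{\pm1\}^d$, every client holds exactly $m$ nodes, and*

$$
\big||S_i\cap S_j|-m\kappa_{ij}\big|\le\sqrt{2m\ln n}\qquad(i\ne j) \tag{5}
$$

*for a suitable publicly known matrix $\kappa$.*

Since $L\le\log N$, the gap is polylogarithmic in $N$ and independent of $m$ and $d$.

The resulting condition for linear speedup has no logarithmic loss. Suppose that $n_{\rm eff}\ge\rho n$ and $g\ge2C_\gamma/\rho$. Theorem 1 then gives

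$$
\frac bn\log^6\Big(2+\frac nb\Big)\ge\frac{\rho}{2C_\gamma}.
$$

Hence $b=\Omega_{\rho,\gamma}(n)$: a constant number of bits per stored record is necessary. For disjoint clients, the averaging step alone attains the centralized rate.

**Information Guarantees.** The converse follows from a bound for general statistical models, proved in Appendix A.

**Theorem 2.** *Let $P_\theta$ have positive densities $p_\theta$ that are continuously differentiable in $\theta$ on a cube. Assume $\|\nabla_\theta\ln p_\theta(z)\|\le K$ for all $\theta$ and $z$. Under the tree ensemble of any height $L\ge1$ with $2^L\le N$, the Fisher information matrix of the transcript of every $b$-bit protocol satisfies*

$$
\operatorname{tr}I_\Pi(\theta)\le C_\gamma K^2\Big(\frac n{2^L}+bL^6\Big).
$$

**Generalization Limits.** Now let each datum be a feature together with a binary label. Each client outputs an arbitrary classifier $\hat f_i$, computed from $\Pi$ and its own records. Write $\operatorname{err}_P$ for the classification error on a fresh node. The next two results are proved in Appendix C.

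**Theorem 3.** *Let the class $\mathcal H$ shatter $d$ points. Suppose that $n\ge n_\gamma$ and $d\le b\le n$. For every $b$-bit protocol, there are a distribution $P$ and an admissible pattern such that*

$$
\frac1N\sum_{i=1}^N\mathbb E\operatorname{err}_P(\hat f_i)-\inf_{f\in\mathcal H}\operatorname{err}_P(f)\ \ge\ c_\gamma\sqrt{\frac dM}.
$$

For a class of VC dimension $d$, the centralized rate is $\sqrt{d/n}$.

**Memory Guarantees.** Consider a learner that reads $n$ records in sequence. The identifiers lie in $[n^4]$, are fixed independently of the data, and take at least $n/2$ distinct values. Distinct nodes carry i.i.d. signs with unknown mean. The learner makes $p$ passes with $B$ bits of memory and has free access to a random seed. Let $n_{\rm str}$ be the reciprocal of its minimax squared error.

**Theorem 4.** *For sufficiently large $n$, if $B\ge C\log n$ and $pB\le n$, then*

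$$
c\sqrt{\frac{npB}{\log n}}\ \le\ n_{\rm str}\ \le\ C\sqrt{npB}\,\log^3n.
$$

## 4 Further Discussions

**Collaboration Graphs.** The converse covers every way of processing the uploaded bits, including sheaf diffusion, attention and hypernetworks. By (5), it also covers a server that is given the weighted overlap graph up to sampling error. Knowing approximately how much each pair of clients shares is therefore insufficient. Screening succeeds because it spends bits on finding which nodes are widely shared.

**Non-Overlapping Scenario.** Regard the copies of a node as separate nodes that carry equal data and are joined by cross-client edges. The clients are then disjoint, and every edge is missing from their subgraphs. Our lower bounds therefore also apply to perfectly homophilous graphs with components of size at most $g$. They hold even if each node is labeled with an identifier of its component.

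**Limitations.** The results are worst-case statements, and we do not determine the exact logarithmic factors. The lower bounds are informative only when clients upload fewer bits than they hold nodes. Repeated uploads of a large model can exceed that budget, and screening then adds little cost. In the overlapping benchmarks of [14], multiplicities are at most five, so duplication costs at most a constant factor in our model.

## 5 Conclusion

For bounded mean estimation with unknown overlap, and for the budgets covered by Theorem 1, a federation is worth $Nm/g+b$ samples up to polylogarithmic factors in $N$. Averaging provides the first term and screening provides the second. No interactive protocol does substantially better in the worst case. A guarantee of linear speedup in this setting must therefore restrict the overlap, supply further information about it, or allow communication proportional to the number of records.

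## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58, 1999.

[2] J. Baek, W. Jeong, J. Jin, J. Yoon, and S. J. Hwang. Personalized subgraph federated learning. In *ICML*, 2023.

[3] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890, 2019.

[4] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

[5] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[6] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41, 2012.

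[7] I. Diakonikolas, D. M. Kane, J. C. H. Lee, T. Pittas, D. P. Woodruff, and S. Zhou. On fine-grained distinct element estimation. arXiv:2506.22608, 2025.

[8] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782, 2014.

[9] A. Epasto, X. Lyu, and P. Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

[10] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[11] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019. arXiv:1901.09100.

[12] H. Jang et al. Privacy-preserving causal mediation analysis using distributed electronic health record networks. arXiv:2607.17958, 2026.

[13] M. Kimura and J. F. Crow. The number of alleles that can be maintained in a finite population. *Genetics*, 49, 1964.

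[14] W. Liang, Y. Zhao, R. She, Y. Li, and W. P. Tay. Personalized subgraph federated learning with sheaf collaboration. arXiv:2508.13642, 2025.

[15] R. Wang et al. Deduplication-while-training: A resilient paradigm for privacy-preserving cross-client deduplication in federated learning. arXiv:2609.31262, 2026.

[16] D. P. Woodruff and Q. Zhang. When distributed computation is communication expensive. arXiv:1304.4636, 2013.

[17] K. Zhang, C. Yang, X. Li, L. Sun, and S. M. Yiu. Subgraph federated learning with missing neighbor generation. In *NeurIPS*, 2021.

## A Appendix - Information Proofs

### A.1 Setting

Fix $\theta$ and a $b$-bit protocol. For a record $Z=(x,z)$, let $\psi(Z)=\nabla_\theta\ln p_\theta(z)$. The score bound gives $p_{\theta'}\le e^{K\|\theta'-\theta\|}p_\theta$, which justifies differentiation under the integrals below. In particular,

$$
\mathbb E_Q\psi=0,\qquad\|\psi\|\le K.
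$$

Let $T_\ell$ be the sum of $\psi$ over all records created by refreshes at height $\ell$, across all slots. For a random vector $X$, define the seminorm

$$
\|X\|_\Pi=\big(\mathbb E\|\mathbb E[X\mid\Pi]\|^2\big)^{1/2}.
$$

The laws of the refresh indicators and identifiers do not depend on $\theta$. The score of the whole tree process is therefore $\sum_\ell T_\ell$. The score of the transcript is its conditional expectation, so

$$
\operatorname{tr}I_\Pi(\theta)=\Big\|\sum_{\ell=0}^LT_\ell\Big\|_\Pi^2. \tag{6}
$$

### A.2 Information Bound

**Lemma 1** (cf. [11]). *Let $\xi,\sigma$ be independent and uniform on $\{\pm1\}^J$. Let $w_1,\dots,w_J$ be fixed vectors of norm at most $W$. Partition $\{\pm1\}^J\times\{\pm1\}^J$ into at most $2^b$ product sets, and let $\mathcal R$ be the set containing $(\xi,\sigma)$. Then $X=\sum_jw_j\xi_j\sigma_j$ satisfies*

$$
\mathbb E\|\mathbb E[X\mid\mathcal R]\|^2\le2W^2b\ln2.
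$$

*Proof.* Condition on one nonempty product set $A\times A'$, and write $\mathbb E'$ for the conditional expectation. The vectors $\xi$ and $\sigma$ remain independent. Reveal their coordinates in opposite orders, and put

$$
u_j=\mathbb E'[\xi_j\mid\xi_{<j}],\qquad
v_j=\mathbb E'[\sigma_j\mid\sigma_{>j}],\qquad
e_j=(\xi_j-u_j)(\sigma_j-v_j).
$$

By independence and the orthogonality of martingale differences, the $e_j$ are centered and pairwise orthogonal. Also,

$$
\mathbb E'e_j^2=(1-\mathbb E'u_j^2)(1-\mathbb E'v_j^2).
$$

For any $i$ and $j$, we have

$$
\mathbb E'[\xi_i\sigma_ie_j]=\mathbb E'[\xi_i(\xi_j-u_j)]\;\mathbb E'[\sigma_i(\sigma_j-v_j)].
$$

The first factor vanishes for $i<j$, and the second vanishes for $i>j$. For $i=j$, the product equals $\mathbb E'e_j^2$. Thus $e=\sum_jw_je_j$ is orthogonal to $X-\mathbb E'X-e$, which gives

$$
\mathbb E'\|X-\mathbb E'X\|^2\ge\mathbb E'\|e\|^2
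\ge\sum_j\|w_j\|^2-W^2\sum_j\big(\mathbb E'u_j^2+\mathbb E'v_j^2\big). \tag{7}
$$

A sign with mean $u$ has entropy at most $\ln2-u^2/2$ nats. The entropy chain rule yields

$$
\sum_j\mathbb E'u_j^2\le2\ln\frac{2^J}{|A|},\qquad
\sum_j\mathbb E'v_j^2\le2\ln\frac{2^J}{|A'|}.
$$

The last sum in (7) is therefore at most $2\ln(1/\mathbb P(A\times A'))$. Its average over the partition is at most twice the entropy of $\mathcal R$, and hence at most $2b\ln2$. Since $\mathbb E\|X\|^2=\sum_j\|w_j\|^2$, the law of total variance proves the claim. ∎

**Lemma 2.** *For $0\le\ell<L$,*

$$
\Big\|\frac{T_\ell}{\varepsilon_\ell}-\frac{T_{\ell+1}}{(1-\varepsilon_\ell)\varepsilon_{\ell+1}}\Big\|_\Pi
\le\frac{40KL^2\sqrt b}{\gamma^2}.
$$

*Proof.* Put $\alpha=\varepsilon_\ell$ and $\beta=\varepsilon_{\ell+1}$. Condition on $\mathcal Y$, the part of the process above height $\ell+1$.

**Step 1: One pair of siblings.** A *cell* consists of a slot and a vertex at height $\ell+1$. Cells are independent given $\mathcal Y$. In one cell, let $Z_0,Z_1,Z_2$ be the records of the vertex and of its left and right children. Let $F_0,F_1,F_2$ be their refresh indicators. Let $y$ be the record of the vertex's parent. If the vertex is a root, then $\beta=1$ and $y$ can be chosen arbitrarily.

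The vector in the lemma is the sum over all cells of

$$
D=\frac{F_1\psi(Z_1)+F_2\psi(Z_2)}{\alpha}-\frac{F_0\psi(Z_0)}{(1-\alpha)\beta}.
$$

Define the following laws on pairs of records:

$$
\mu_{00}=\delta_y\otimes\delta_y,\quad
\mu_{10}=Q\otimes\delta_y,\quad
\mu_{01}=\delta_y\otimes Q,\quad
\mu_{11}=Q\otimes Q.
$$

Let $\mu_=$ be the law of $(Z,Z)$ for $Z\sim Q$. Then $(Z_1,Z_2)$ has law

$$
\begin{aligned}
\mu={}&(1-\beta)(1-\alpha)^2\mu_{00}+(1-\beta)\alpha(1-\alpha)(\mu_{10}+\mu_{01})\\
&+\beta(1-\alpha)^2\mu_=+\big(\alpha^2+2\beta\alpha(1-\alpha)\big)\mu_{11}.
\end{aligned}\tag{8}
$$

For a random vector $V$ in the cell, let $\langle V\rangle$ denote the vector measure $A\mapsto\mathbb E[V\mathbf 1\{(Z_1,Z_2)\in A\}]$. Write $\psi_1$ and $\psi_2$ for $\psi$ applied to the first and second record.

If the left child refreshes, its record is independent of the right child's record. The latter is inherited from $y$ with probability $q=(1-\alpha)(1-\beta)$ and otherwise has law $Q$. Hence

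$$
\Big\langle\frac{F_1\psi(Z_1)}\alpha\Big\rangle=\psi_1\big(q\mu_{10}+(1-q)\mu_{11}\big).
$$

The symmetric formula holds for the right child.

For the last term of $D$, distinguish whether two, one or no children copy $Z_0$. The case of no children contributes zero because $\mathbb E_Q\psi=0$. Thus

$$
\Big\langle\frac{F_0\psi(Z_0)}{(1-\alpha)\beta}\Big\rangle=(1-\alpha)\psi_1\mu_=+\alpha(\psi_1+\psi_2)\mu_{11}.
$$

Combining these formulas gives

$$
\langle D\rangle=(1-\alpha)\big[(1-\beta)(\Delta_1+\Delta_2)+\Delta_3\big], \tag{9}
$$

where

$$
\Delta_1=\psi_1(\mu_{10}-\mu_{11}),\qquad
\Delta_2=\psi_2(\mu_{01}-\mu_{11}),\qquad
\Delta_3=(\psi_1+\psi_2)\mu_{11}-\psi_1\mu_=.
$$

**Step 2: A representation by independent signs.** Draw independent records $r_+,r_-,r_0\sim Q$ and independent uniform signs $\xi,\sigma$. Consider three ways of generating a pair of records and a weight $w$.

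| Case | $Z_1$ | $Z_2$ | $w$ | Law of $(Z_1,Z_2)$ |
|---|---|---|---|---|
| 1 | $r_\xi$ | $y$ if $\sigma=1$, else $r_0$ | $\psi(r_+)-\psi(r_-)$ | $(\mu_{10}+\mu_{11})/2$ |
| 2 | $y$ if $\xi=1$, else $r_0$ | $r_\sigma$ | $\psi(r_+)-\psi(r_-)$ | $(\mu_{01}+\mu_{11})/2$ |
| 3 | $r_\xi$ | $r_{-\sigma}$ | $\psi(r_+)+\psi(r_-)$ | $(\mu_=+\mu_{11})/2$ |

We claim that $\langle w\xi\sigma\rangle=\Delta_a/2$ in case $a$.

- In case 1, $w\xi=\psi(Z_1)-\psi(r_{-\xi})$. The unused record $r_{-\xi}$ is independent of $(Z_1,Z_2,\sigma)$, so its score averages to zero. Averaging over $\sigma$ gives $\Delta_1/2$. Case 2 is symmetric.
- In case 3 with $\xi\sigma=1$, the records are independent and $w=\psi(Z_1)+\psi(Z_2)$. With $\xi\sigma=-1$, they coincide and $w=\psi(Z_1)+\psi(r_{-\xi})$. The unused score again averages to zero, which gives $\Delta_3/2$.

Set $\eta=\gamma^2/(8L^2)$, and select the three cases with probabilities $(1-\beta)\eta$, $(1-\beta)\eta$ and $\eta$. By (3), we have $\alpha,\beta\ge1/(2L)$ and $1-\alpha\ge\gamma/2$. Consequently,

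$$
\frac\eta2\le\alpha(1-\alpha),\qquad
\frac\eta2\le\beta(1-\alpha)^2,\qquad
\frac{3\eta}2\le\alpha^2.
$$

Subtracting the three weighted laws from (8) therefore leaves a nonnegative measure. With the remaining probability, draw the pair from its normalization, independently of the signs, and set $w=0$.

This generates $(Z_1,Z_2)$ with exactly the law $\mu$. Moreover, $\|w\|\le2K$, and (9) becomes

$$
\langle D\rangle=\lambda\langle w\xi\sigma\rangle,\qquad\lambda=\frac{2(1-\alpha)}\eta. \tag{10}
$$

**Step 3: A two-party cut.** Use this representation independently in every cell. The joint law of $\mathcal Y$ and all records at height $\ell$ is unchanged. By (10) and the conditional independence of cells, $\sum D$ and $\lambda\sum w\xi\sigma$ have the same conditional expectation given these variables.

In both constructions, the transcript is generated from the height-$\ell$ records using independent further randomness. It follows that

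$$
\Big\|\sum D\Big\|_\Pi=\lambda\Big\|\sum w\xi\sigma\Big\|_\Pi.
$$

In the new construction, condition on everything except the signs. This includes $\mathcal Y$, the selected cases, the auxiliary records, the residual draws, all randomness used below height $\ell$, and the protocol's seed. The weights are now fixed, while the signs remain independent and uniform.

If a client's ancestor at height $\ell$ is a left child, its input depends only on the vector of $\xi$'s. Otherwise its input depends only on the vector of $\sigma$'s. Each transcript thus corresponds to a product set, and there are at most $2^b$ transcripts. Lemma 1 and Jensen's inequality give

$$
\Big\|\sum D\Big\|_\Pi\le\frac2\eta\cdot2K\sqrt{2b\ln2}\le\frac{40KL^2\sqrt b}{\gamma^2}.\qquad∎
$$

**Proof of Theorem 2.** Put $t_\ell=\|T_\ell\|_\Pi/\varepsilon_\ell$. There are $m\lceil N/2^L\rceil\le2n/2^L$ independent root records, so

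$$
t_L\le K\sqrt{2n/2^L}.
$$

Lemma 2 and the triangle inequality give

$$
t_\ell\le\frac{t_{\ell+1}}{1-\varepsilon_\ell}+\frac{40KL^2\sqrt b}{\gamma^2}.
$$

By (3), $\prod_{\ell<L}(1-\varepsilon_\ell)^{-1}\le4/\gamma$ and $\sum_{\ell\le L}\varepsilon_\ell\le3$. Iterating the recursion yields

$$
\Big\|\sum_\ell T_\ell\Big\|_\Pi\le\sum_\ell\varepsilon_\ell t_\ell
\le\frac{12K}\gamma\Big(\sqrt{\frac{2n}{2^L}}+\frac{40L^3\sqrt b}{\gamma^2}\Big).
$$

Squaring and applying (6) proves the theorem. ∎

## B Appendix - Estimation Proofs

From now on, $L$ and $M$ are given by (4), and $b\le n$. We use two elementary consequences of these definitions:

$$
\frac n{2^L}+2bL^6\le4M,\qquad M\le Cn. \tag{11}
$$

The first follows from $n/2^L\le2\max\{n/g,b\}$. The second holds because $t\log^6(2+1/t)$ is bounded on $(0,1]$.

**Lemma 3.** *For $n\ge n_\gamma$, the tree ensemble has an event $\mathcal G$ of probability at least $1-10/n^2$ that is determined by the refresh indicators and identifiers. On $\mathcal G$, the pattern is admissible, every client holds exactly $m$ nodes, and (5) holds for a fixed matrix $\kappa$. Given any indicators and identifiers in $\mathcal G$, distinct nodes carry i.i.d. data from $P$.*

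*Proof.* The forest has at most $4N$ vertices, so at most $4n$ records are created. Their identifiers are distinct except with probability $8n^2/U\le8/n^2$. When they are distinct, every client holds $m$ nodes, multiplicities are at most $2^L\le g$, and the node data are i.i.d.

The number of refreshes at client leaves has law $\mathrm{Bin}(n,1-\gamma/2)$. By Hoeffding's inequality, it is at least $(1-\gamma)n$ except with probability $e^{-\gamma^2n/2}\le n^{-2}$.

Let $\kappa_{ij}$ be the probability that clients $i$ and $j$ inherit the same refresh in a given slot. The number of such slots has law $\mathrm{Bin}(m,\kappa_{ij})$, and it equals $|S_i\cap S_j|$ when the identifiers are distinct. It deviates from its mean by more than $\sqrt{2m\ln n}$ with probability at most $2n^{-4}$. A union bound over the pairs adds at most $n^{-2}$. ∎

**Lemma 4.** *Let $a_x\ge0$ be random weights independent of the data. Let $\zeta$ be a noise vector that, given the data and weights, is centered with variance at most $v$ in each coordinate. Let $\hat\theta$ be $(\sum_xa_xz_x+\zeta)/\sum_xa_x$, clipped to $[-1,1]^d$, or zero if all weights vanish. Then, for every $A>0$,*

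$$
\mathbb E\|\hat\theta-\theta\|^2\le d\left(\frac{\mathbb E\sum_xa_x^2+v}{A^2}+4\,\mathbb P\Big(\sum_xa_x<A\Big)\right).
$$

*Proof.* Given the weights, each coordinate of $\sum_xa_x(z_x-\theta)+\zeta$ is centered and has variance at most $\sum_xa_x^2+v$. Clipping cannot increase the error. Use this bound when $\sum_xa_x\ge A$, and use the trivial bound $4d$ otherwise. ∎

We also use the following consequence of Chebyshev's inequality. A sum of independent indicators with mean at least $\nu$ falls below $\nu/2$ with probability at most $4/\nu$.

**Proof of Theorem 1.**

*Achievability.* Run screened averaging with

$$
k=\min\Big\{\Big\lfloor\frac m4\Big\rfloor,\ \Big\lfloor\frac b{2N\lceil\log(2eN)\rceil}\Big\rfloor\Big\}.
$$

The assumptions imply $k\ge1$ and $Nk\ge cb/\log N$.

There are at most $(2eN)^k$ subsets of $[2Nk]$ of size at most $k$, so screening costs at most $b/2$ bits. Averaging costs at most $N(d+1)\lceil\log(2m+1)\rceil\le b/2$ bits.

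The weight of node $x$ is $a_x=c_x\mathbf 1\{x\text{ is kept}\}$, which is independent of the data. A node can be kept only if none of its holders samples it. Therefore

$$
\mathbb E\sum_xa_x^2\le\sum_xc_x^2(1-k/m)^{c_x}\le n\min\{g,m/k\}.
$$

At least $(1-\gamma)n-Nk\ge n/4$ of the held nodes are sampled by no client. Condition on the samples and on the hash values of the sampled nodes. At most half of the $2Nk$ hash values have been uploaded, so each unsampled node is kept independently with probability at least $1/2$. Hence

$$
\mathbb P\Big(\sum_xa_x<\frac n{16}\Big)\le\frac{32}n.
$$

Apply Lemma 4 with $A=n/16$ and rounding variance $v=N/4$. The risk is at most $Cd\min\{g,m/k\}/n$. Thus $n_{\rm eff}\ge c\max\{n/g,Nk\}$, which proves the left inequality.

*Converse.* For $\theta\in\Theta=[-1/2,1/2]^d$, let $P_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$. Its score has coordinates $z_r/(1+\theta_rz_r)$, so Theorem 2 applies with $K=2\sqrt d$.

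Suppose that a $b$-bit protocol has average risk at most $R$ for all these distributions and all patterns satisfying the promises in the theorem. Extend it as follows. A uniformly random client clips its estimate to $\Theta$ and publishes each coordinate to accuracy $1/n$. This takes at most $d\lceil\log(n+1)\rceil\le b$ further bits.

We obtain a $2b$-bit protocol and an estimate $\hat\theta(\Pi)\in\Theta$ with risk at most $2R+2d/n^2$ on those patterns. By Lemma 3, its risk under the tree ensemble is at most

$$
2R+\frac{12d}{n^2}. \tag{12}
$$

Give $\theta$ the prior density $\prod_r2\cos^2(\pi\theta_r)$ on $\Theta$. Each coordinate of this prior has Fisher information $4\pi^2$. The van Trees inequality [10] states that

$$
\mathbb E(\hat\theta_r-\theta_r)^2\ge\frac1{\mathbb E[I_\Pi(\theta)_{rr}]+4\pi^2},
$$

where the expectations include the prior. Sum over $r$ and apply Cauchy–Schwarz, Theorem 2 and (11):

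$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}I_\Pi(\theta)+4\pi^2d}\ge\frac d{C_\gamma M}.
$$

Since $M\le Cn$, comparison with (12) gives $R\ge c_\gamma d/M$ for $n\ge n_\gamma$. This proves the right inequality. ∎

## C Appendix - Generalization and Memory Proofs

**Proof of Theorem 3.** Identify the shattered points with $[d]$. For $\theta\in[-1/2,1/2]^d$, let the feature be uniform on $[d]$. Given feature $r$, let the label be a sign with mean $\theta_r$. The score has a single nonzero coordinate and norm at most $2$. The excess error of a classifier $f$ is

$$
\frac1d\sum_{r=1}^d|\theta_r|\,\mathbf 1\{f(r)\ne\operatorname{sign}\theta_r\}.
$$

Let a uniformly random client publish its $d$ predictions. The extended protocol uses at most $2b$ bits. The expected excess error of the published classifier is the quantity in the theorem. Under the tree ensemble, Theorem 2 and (11) give $\operatorname{tr}I_\Pi(\theta)\le\Gamma M$ for a constant $\Gamma\ge1$ depending only on $\gamma$.

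Draw $\theta$ uniformly from $[-\rho,\rho]^d$, where

$$
\rho=\frac12\sqrt{\frac d{\Gamma M}}\le\frac12.
$$

Fix all coordinates except $\theta_r$. By Cauchy–Schwarz, the derivative of the transcript law in $\theta_r$ has $L^1$ norm at most $\sqrt{I_\Pi(\theta)_{rr}}$. The transcript laws at $\theta_r=t$ and $\theta_r=-t$, for $|t|\le\rho$, are therefore within total variation distance

$$
\tau_r=\frac12\int_{-\rho}^{\rho}\sqrt{I_\Pi(\theta)_{rr}}\,d\theta_r.
$$

The average probability of predicting the wrong sign at these two parameters is at least $(1-\tau_r)/2$. The variable $\tau_r$ is independent of $\theta_r$, and Jensen's inequality gives

$$
\frac1d\sum_r\mathbb E\tau_r=\frac\rho d\sum_r\mathbb E\sqrt{I_\Pi(\theta)_{rr}}\le\rho\sqrt{\frac{\Gamma M}d}=\frac12.
$$

Since $\mathbb E|\theta_r|=\rho/2$, the expected excess error is at least $\rho/8$.

The complement of the event in Lemma 3 contributes at most $10/n^2$. By (11), this is at most $\rho/16$ for $n\ge n_\gamma$. Some parameter and some admissible pattern therefore have expected excess error at least $\rho/16$. ∎

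**Proof of Theorem 4.**

*Converse.* Put $m=\lceil\sqrt{npB}\log^3n\rceil$. If $m>n/4$, the claim follows from $n_{\rm str}\le Cn$, which is the van Trees bound for $n$ independent signs.

Otherwise take $N=\lfloor n/m\rfloor$, so that $Nm\ge3n/4$. Consider the federated problem with $d=1$, $g=N$, $\gamma=1/4$ and exactly $m$ nodes per client. Concatenate the clients' records, sorting each client's list by identifier. Repeat the final record until the stream has length $n$. This stream contains at least $\frac34Nm\ge n/2$ distinct nodes.

The clients can simulate the learner by publishing its memory after every client in every pass. This costs $b=NpB$ bits. The assumptions on $B$ imply $b_0\le b\le Nm$. Theorem 1 now gives

$$
n_{\rm str}\le C\big(m+NpB\log^6n\big)\le C\sqrt{npB}\,\log^3n.
$$

*Achievability.* We use position sampling in the manner of [1]. Choose an integer $k\ge1$ of order $B/\log n$ such that the memory holds $k$ records and a constant number of counters. Put $r=\lceil\sqrt{n/(pk)}\rceil$.

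Divide the stream into *runs* of $r$ positions, padding the last run with blanks. Group consecutive runs into *windows* of $pk$ runs, the last of which may be shorter. The seed marks one uniform position in every run, independently.

Count a marked record if its identifier does not occur again later in the same window. One pass can handle $k$ runs of every window, by storing their marked records until that window ends. Thus $p$ passes handle all runs. Output the average of the counted signs.

Let $\nu_x$ be the number of windows containing $x$. Then

$$
\frac n2\le\sum_x\nu_x\le n,\qquad \nu_x\le\frac n{pkr}+1\le2r.
$$

Node $x$ is counted $a_x\sim\mathrm{Bin}(\nu_x,1/r)$ times, so $\mathbb E\sum_xa_x^2\le3n/r$.

The total $\sum_xa_x$ is a sum of independent indicators, one for each run, with mean at least $n/(2r)$. It falls below $n/(4r)$ with probability at most $8r/n$. Lemma 4, with $A=n/(4r)$ and $v=0$, bounds the squared error by $80r/n$. Since $pk\le n$, we have $r\le2\sqrt{n/(pk)}$, and hence

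$$
n_{\rm str}\ge c\sqrt{npk}\ge c\sqrt{\frac{npB}{\log n}}.\qquad∎
$$
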